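# Finding the Smallest Piecewise Linear KAN or ReLU Network Is as Hard as Hilbert's Tenth Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise linear Kolmogorov Arnold Networks (KANs) and ReLU networks represent the same functions, and Schoots et al. (2025) ask for the smallest network of each kind that represents a given one. We measure size by the number of breakpoints or neurons and leave the architecture unrestricted. We show that minimizing size encodes arbitrary polynomial equations over the ring from which the weights are taken. The minimum is uncomputable for integer weights and for weights with finite binary expansions. For rational weights it is computable if and only if Hilbert's tenth problem over $\mathbb Q$ is decidable, and for real weights the problem is $\exists\mathbb R$-hard. For KANs of a prescribed shape, undecidability appears even with real parameters: no algorithm decides whether a piecewise linear function on a polyhedral set is computed by a KAN with six inputs and two hidden nodes.

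## 1 INTRODUCTION

Much of the appeal of KANs (Liu et al., 2024) rests on the hope that a small network can be read like a formula. A function has many representations, however, and only the economical ones are informative. Schoots et al. (2025) translate between piecewise linear KANs and ReLU networks. They close by asking for the smallest representation of a given piecewise linear function, and for methods to find it.

Our paper shows that this problem is as hard as solving polynomial equations. From any system of integer polynomial equations we build one function $f$ and one number $N$ with the following property. For every subring $R\subseteq\mathbb R$, the function $f$ has a network with $N$ neurons and weights in $R$ exactly when the system has a solution in $R$ (Section 4). The same holds for KANs with $N$ breakpoints. The competing networks may have any depth and any wiring.

It follows that no algorithm finds a smallest network with integer weights, or with weights that have finitely many binary digits. With real weights a smallest network can be found in principle, but it may need irrational weights of arbitrarily high degree.

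We then fix the shape of a KAN and let its activation functions have any finite number of segments, as happens under grid refinement. Exact representability becomes undecidable even over the reals, already for Kolmogorov's two-layer form with two terms (Section 5). For a ReLU network of fixed architecture the same question is decidable.

Throughout, piecewise linear functions are continuous and have finitely many pieces, and all KANs have piecewise linear activation functions.

## 2 RELATED WORKS

Every piecewise linear function is computed by a ReLU network (Arora et al., 2018), with size polynomial in its number of convex pieces (Chen et al., 2022). If size is unrestricted, two hidden layers suffice (Brunck et al., 2026; Zimmermann, 2026). The required depth depends on the ring of weights (Haase et al., 2023; Averkov et al., 2025).

The closest hardness results restrict the architecture. Fitting a given architecture to finite data is $\exists\mathbb R$-complete (Abrahamsen et al., 2021) and can require algebraic weights of any degree (Bertschinger et al., 2023). Lee (2026) proves that minimizing the number of neurons is NP-hard among networks with two hidden layers. Myrisiotis (2026) studies synthesis from a prescribed multiset of parameters. To remove the restriction on the architecture, we need a lower bound that is exact to the last neuron at every depth.

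We borrow three ideas. Our overall plan follows the use of the substitution method for tensor rank (Håstad, 1990), and especially Shitov (2016), who passes through matrix completion to show that tensor rank over $\mathbb Z$ is undecidable. That rank minimization encodes polynomial equations goes back at least to Buss et al. (1999). Making neurons linear by giving inputs extreme values is used, for example, by Safran (2026). Our main new tool is Lemma 3, which lets a function specified on all of $\mathbb R^d$ behave like a matrix with missing entries.

## 3 BACKGROUND

Let $R$ be a subring of $\mathbb R$ containing $1$. We use ReLU networks on arbitrary acyclic graphs, as in Hertrich and Sering (2023), so passing a value forward costs nothing.

**Definition 1.** A *ReLU network over $R$* with inputs $x_1,\dots,x_d$ is a list of *neurons* $\nu_k=\operatorname{ReLU}(p_k)$, $k=1,\dots,N$. Each *pre-activation* $p_k$ is an $R$-linear combination of $1,x_1,\dots,x_d,\nu_1,\dots,\nu_{k-1}$. The network *computes* all $R$-linear combinations of $1$, the inputs and the neurons. For a scalar or vector-valued $f$, we write $\operatorname{size}_R(f)$ for the least number of neurons in a network over $R$ that computes every coordinate of $f$.

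**Definition 2.** A function is *additive* if it has the form $\sum_p\phi_p(x_p)$ with each $\phi_p$ piecewise linear. A *KAN* of shape $[n_0,\dots,n_L]$ is a composition of maps $\mathbb R^{n_0}\to\dots\to\mathbb R^{n_L}$ whose coordinates are additive. The $\phi_p$ are its *activation functions*.

A KAN is *over $R$* if its activation functions are written as $a+bt+\sum_j c_j\operatorname{ReLU}(d_jt+e_j)$ with coefficients in $R$. We count one **breakpoint** for each ReLU term. When $R$ is a field, the least number of terms is the number of points at which the slope changes. The following is the correspondence of Schoots et al. (2025), stated for this measure.

**Proposition 1.** *The least total number of breakpoints of a KAN over $R$ that computes $f$ is $\operatorname{size}_R(f)$.*

*Proof.* Each ReLU term of a KAN is one neuron. Conversely, realize the neurons one after another. One layer of affine activation functions forms $p_k$, and a single ReLU activation in the next layer forms $\nu_k$. Identity activations carry the inputs and the earlier neurons forward. ∎

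We use three classical facts about **polynomial equations** with integer coefficients.

1. There is a polynomial $P(k,\xi_1,\dots,\xi_n)$ such that the set of integers $k$ for which $P=0$ has an integer solution is undecidable (Matiyasevich, 1970).
2. Solvability is also undecidable over $\mathbb Z[1/q]$ for every integer $q\ge2$ (Robinson, 1949; see Poonen, 2003). Over $\mathbb Q$ the question is open.
3. Quantifiers over $\mathbb R$ can be eliminated effectively (Tarski, 1951).

The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to solvability over $\mathbb R$.

By naming intermediate results, we may assume that every equation of a system has one of the forms
$$\xi_a=k\quad(k\in\mathbb Z),\qquad \xi_a+\xi_b=\xi_c,\qquad \xi_a\xi_b=\xi_c. \tag{1}$$
We may take $a,b,c$ distinct, since a variable can be copied by adding a variable equal to $0$. This takes polynomial time and preserves solvability over every $R$.

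## 4 FROM POLYNOMIAL EQUATIONS TO SMALLEST NETWORKS

The idea is visible in the function $\operatorname{ReLU}(g(x)-|y|)$, where $g\ge0$. It can be computed from any $\tilde g$ whose positive part is $g$, so the values of $\tilde g$ where $g=0$ are largely free. We show that an economical network must contain such a $\tilde g$. Given many functions $g$, the network saves neurons by choosing the free values so that the $\tilde g$ span a space of small dimension. This is a matrix completion problem.

For a network, let $W$ be the *real* span of $1$, the inputs and the neurons, and let $\mathrm{Aff}\subseteq W$ be the space of affine functions. Put $\delta=\dim(W/\mathrm{Aff})$. Then $\delta$ is at most the number of neurons. We call the network *independent* if equality holds.

### 4.1 Sending an Input to Infinity

**Lemma 1.** *Let $y$ be an input of a network over $R$, let $x$ denote the other inputs, and let $\sigma=\pm1$. For each $w\in W$ there are a unique constant $a$, called the slope of $w$, and a unique function $w^\sigma$ such that, for each $x$,*
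$$w(x,y)=ay+w^\sigma(x)\quad\text{when $\sigma y$ is large enough.}$$
*Delete the neurons whose pre-activation has nonzero slope, and replace every other neuron $\nu$ by $\nu^\sigma$. The result is a network over $R$ with span $W^\sigma=\{w^\sigma:w\in W\}$. It computes $w^\sigma$ whenever the original network computes $w$.*

*Proof.* Uniqueness is clear, and the decomposition respects linear combinations. We argue by induction along the list of neurons. Let $\nu=\operatorname{ReLU}(p)$, where $p$ has slope $a$. If $\sigma a>0$, then eventually $\nu=p$. If $\sigma a<0$, then eventually $\nu=0$. In these cases $\nu^\sigma$ is $p^\sigma$ or $0$, which the earlier surviving neurons already compute. If $a=0$, then eventually $\nu=\operatorname{ReLU}(p^\sigma)$, which is a valid neuron. ∎

We call this *removing $y$ with sign $\sigma$*. Functions that do not depend on $y$ are unchanged. As a first application, we reduce vector-valued functions to scalar ones.

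**Lemma 2.** *Let $F=(F_1,\dots,F_Q)$ be a function of $x$, and let $0\le M\le N$. With new inputs $z_{ij}$, put*
$$f(x,z)=\sum_{i=1}^{Q}\sum_{j=0}^{N}\operatorname{ReLU}\big(z_{ij}+F_i(x)\big).$$
*Then $\operatorname{size}_R(f)\le Q(N+1)+M$ if and only if $\operatorname{size}_R(F)\le M$.*

*Proof.* The "if" direction is immediate. For the converse, take a network for $f$ with at most $Q(N+1)+M$ neurons and remove the $z_{ij}$ one at a time. At each stage the output is the sum of the remaining terms and a function of $x$.

Consider the turn of $z=z_{ij}$. The output is not affine in $z$, so there is a first neuron $\nu=\operatorname{ReLU}(az+p)$ whose weight $a$ on $z$ is nonzero. Here $p$ does not depend on $z$, so either sign deletes $\nu$. If some sign deletes a second neuron, we use that sign. Otherwise we call the step *tight* and use either sign.

In a tight step, no later neuron depends on $z$. Indeed, by induction its pre-activation is $\alpha z+\beta\nu$ plus a function free of $z$. Its slopes for the two signs are $\alpha$ and $\alpha+\beta a$. Both vanish, so $\alpha=\beta=0$. The output is therefore $c\nu+bz$ plus a function free of $z$, with $c\in R$. Comparing the position and size of the kink in $z$ gives $p/a=F_i$ and $c|a|=1$. Hence the network computes $F_i=\pm cp$, and it continues to do so after every removal.

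Every step deletes a neuron and every non-tight step deletes at least two. So at most $M\le N$ steps are not tight, and each $i$ has a tight step. The final network computes $F$ with at most $M$ neurons. ∎

### 4.2 Prescribing Only the Positive Part

**Lemma 3.** *Let $g(x)\ge0$ be not identically zero, and suppose a network over $R$ computes $|y|$ and $o=\operatorname{ReLU}(g(x)-|y|)$. Then removing $y$ lowers $\delta$ by at least $2$. If it lowers $\delta$ by exactly $2$ for both signs, then for either sign $\sigma$:*

1. *at least two neurons are deleted;*
2. *$W^\sigma$ contains a function $\tilde g$ with $\operatorname{ReLU}(\tilde g)=g$;*
3. *if the original network is independent, the new network computes $\tilde g$ over $R$.*

*Proof.* The map $w\mapsto w^\sigma$ induces a surjection $W/\mathrm{Aff}\to W^\sigma/\mathrm{Aff}$ whose kernel contains $|y|$ and $o$. These two functions are independent modulo $\mathrm{Aff}$: where $g(x)>0$, the function $o$ has kinks at $y=\pm g(x)$, while $|y|$ has its only kink at $0$. This proves the first claim. From now on, assume that $|y|$ and $o$ span the kernel for both signs.

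Let $E$ be the space of functions $q(x)+\alpha y+\beta|y|$, with $q$ arbitrary and $\alpha,\beta$ constant. It contains $\mathrm{Aff}$ but not $o$. So there is a first neuron $\nu=\operatorname{ReLU}(p)$ outside $E$, and
$$p=p_0(x)+\alpha y+\beta|y|,\qquad(\alpha,\beta)\ne(0,0).$$
For some sign $\sigma$, the slope $\alpha+\sigma\beta$ of $p$ is nonzero. Then one of the functions $\nu$ and $\nu-p=\operatorname{ReLU}(-p)$ vanishes for large $\sigma y$. Call it $\nu'$. It lies in the kernel, so
$$\nu'\in\mu\,o+\lambda|y|+\mathrm{Aff} \tag{2}$$
for some reals $\mu,\lambda$. Since $\nu'\notin E$, we have $\mu\ne0$.

Fix $x$. By (2), the functions $\nu$ and $o$ have their kinks at the same points $y\neq0$.

If $g(x)>0$, then $p$ vanishes at both $y=g(x)$ and $y=-g(x)$. This gives $\alpha=0$, hence $\beta\ne0$, and $p_0(x)=-\beta g(x)$. Comparing the sizes of the kinks gives $\mu=|\beta|$.

If $g(x)=0$, then $\nu$ has no kink away from $y=0$, so $-p_0(x)/\beta\le0$.

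Thus $\tilde g=-p_0/\beta$ has positive part $g$. For either sign we have $p^\sigma=p_0$, which proves the second statement.

Let $\nu_0=\operatorname{ReLU}(ay+q(x))$ be the first neuron with a nonzero weight on $y$. It precedes $\nu$, because $p$ is not affine in $y$. Either sign deletes both $\nu_0$ and $\nu$, which proves the first statement.

Finally, $\nu_0\in E$ forces $q=0$, so $|y|$ lies in the span of $y$ and $\nu_0$. By (2), $o$ is therefore $\nu/\mu$ plus a real combination of earlier neurons and affine functions. In an independent network this expansion is unique. Since $o$ is computed over $R$, we get $1/\mu\in R$. Hence $\tilde g=\pm p^\sigma/\mu$ is computed over $R$. ∎

### 4.3 Counting Neurons Computes a Rank

A *partial matrix of order $r$* is a matrix in which some entries are prescribed integers, and whose top left $r\times r$ block is prescribed to be the identity. An *$R$-completion* fills in the other entries with elements of $R$ so that the real rank is $r$.

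Let $u_\alpha$ and $v_j$ be the vectors formed by the first $r$ entries of row $\alpha$ and of column $j$. The rank is $r$ exactly when the Schur complement of the identity block vanishes, that is, when every entry $(\alpha,j)$ equals $\langle u_\alpha,v_j\rangle$.

The next lemma is a form of the known universality of matrix completion (Shitov, 2016). We include a short proof.

**Lemma 4.** *From a system (1) one can build, in polynomial time, a partial matrix that for every $R$ has an $R$-completion if and only if the system is solvable in $R$.*

*Proof.* Prescribing an entry prescribes an inner product. In particular, we can prescribe any coordinate of any $u_\alpha$ or $v_j$. We can also impose any integer linear equation on a vector $u_\alpha$, by appending a column whose vector is fully prescribed.

If there are $n$ variables, let $r=2n$ and split the coordinates into $n$ blocks of two. For each variable $\xi_a$, append a column whose vector is $(\xi_a,1)$ in block $a$ and zero elsewhere. The entry $\xi_a$ is left free unless an equation $\xi_a=k$ prescribes it. (Two conflicting equations of this kind can be replaced by any fixed unsolvable system.)

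For each other equation, append a row whose vector is zero outside blocks $a,b,c$. Using linear equations, require it to have the following form, with $\tau,\tau'$ free:

- $(1,-\tau)$ in block $a$;
- $(1,-\tau')$ in block $c$;
- in block $b$, $(1,\tau-\tau')$ for a sum and $(\tau,-\tau')$ for a product.

Prescribe that this row is orthogonal to the columns of $\xi_a$, $\xi_c$ and $\xi_b$. The first two conditions say that $\tau=\xi_a$ and $\tau'=\xi_c$. The third is then the given equation. ∎

Now let $A$ be a partial matrix of order $r$, with $\ell$ rows and with columns $1,\dots,m$. For bookkeeping, add a column $0$ prescribed to be zero. Let $J_\alpha\ni0$ be the set of columns prescribed in row $\alpha$, and let $C=1+\max|A_{\alpha j}|$, the maximum taken over prescribed entries. We encode row $\alpha$ by
$$g_\alpha(t,s)=\sum_{j\in J_\alpha}\Big[\operatorname{ReLU}\big(C-2C|t-3j|-2C|s+2|\big)+\operatorname{ReLU}\big(C+A_{\alpha j}-2C|t-3j|-2C|s-2|\big)\Big].$$
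The summands are pyramids centered at the points $(3j,\pm2)$. Their heights lie in $[1,2C-1]$ and their supports are disjoint.

Let $F$ have inputs $t$, $s$ and $y_{\alpha i}$ for $1\le\alpha\le\ell$ and $0\le i\le r$. Its coordinates are:

- the $b=3m+8$ *grid functions* $\operatorname{ReLU}(t-k)$ for integers $-1\le k\le3m+1$, and $\operatorname{ReLU}(s-k)$ for integers $-2\le k\le2$;
- the functions $|y_{\alpha i}|$ and $\operatorname{ReLU}(g_\alpha(t,s)-|y_{\alpha i}|)$.

Put $N_0=b+r+2\ell(r+1)$.

**Lemma 5.** *For every $R$ we have $\operatorname{size}_R(F)\ge N_0$, with equality if and only if $A$ has an $R$-completion.*

*Proof. From a completion to a network.* Let the completion be $\langle u_\alpha,v_j\rangle$, with $v_0=0$. Use $b$ neurons for the grid functions. They compute every function of $t$ that takes values in $R$ at the integers of $[-1,3m+1]$, is linear between consecutive integers, and is constant beyond each end. We specify such functions by their values at these integers. Each of these integers lies in exactly one interval $I_j=[3j-1,3j+1]$.

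For $k\le r$, let $V_k(t)$ equal the $k$-th coordinate of $v_j$ on $I_j$. Choose an integer $M$ bounding all $|V_k|$, and spend $r$ neurons on
$$h_k(t,s)=\operatorname{ReLU}(V_k(t)+Ms)-M\operatorname{ReLU}(s).$$
Then $h_k=V_k(t)$ for $s\ge1$ and $h_k=0$ for $s\le-1$. Moreover, $h_k$ is $M$-Lipschitz in $s$.

Choose an integer $\Lambda$ larger than every $C+|\langle u_\alpha,v_j\rangle|$ and every $M\|u_\alpha\|_1$. Let $P_\alpha(t)$ equal $2C|t-3j|$ on $I_j$ for $j\in J_\alpha$, and $\Lambda$ on the other $I_j$. Let
$$P(s)=\begin{cases}2C\,\big||s|-2\big|,&|s|\ge1,\\ 2C+\Lambda(1-|s|),&|s|\le1.\end{cases}$$
With no further neurons, the network computes
$$\tilde g_\alpha=C+\sum_ku_{\alpha k}h_k-P_\alpha(t)-P(s).$$

We check that $\operatorname{ReLU}(\tilde g_\alpha)=g_\alpha$. Put $\varepsilon=1$ for $s\ge1$ and $\varepsilon=0$ for $s\le-1$. On these two half-planes,
$$\tilde g_\alpha=\phi_\varepsilon(t)-2C\big||s|-2\big|,\qquad\text{where }\ \phi_\varepsilon=C+\varepsilon\sum_ku_{\alpha k}V_k-P_\alpha.$$
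On $I_j$ with $j\in J_\alpha$ we have $\phi_\varepsilon=C+\varepsilon A_{\alpha j}-2C|t-3j|$, which is negative at both endpoints. On the other $I_j$ we have $\phi_\varepsilon\le0$. Hence $\phi_\varepsilon\le0$ outside the intervals with $j\in J_\alpha$, and the claim holds for $|s|\ge1$.

For $|s|\le1$ we have $g_\alpha=0$. There, the choice of $\Lambda$ gives $\tilde g_\alpha(t,s)\le\max_\pm\tilde g_\alpha(t,\pm1)<0$, as required.

Two more neurons for each $y_{\alpha i}$ now give $|y_{\alpha i}|$ and
$$\operatorname{ReLU}(\tilde g_\alpha-|y_{\alpha i}|)=\operatorname{ReLU}(g_\alpha-|y_{\alpha i}|).$$
The total is $N_0$.

*From a network to a completion.* Take a network over $R$ for $F$ with at most $N_0$ neurons. Remove the $y_{\alpha i}$ one at a time. Each removal preserves all coordinates of $F$ that do not involve the removed input, so Lemma 3 applies at every step. Use a sign that lowers $\delta$ by at least $3$ if there is one, and otherwise call the step *tight*.

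Let $e$ be the number of non-tight steps, and let $\delta_0$ and $\delta_*$ be the initial and final values of $\delta$. Then
$$N_0\ \ge\ \delta_0\ \ge\ 2\ell(r+1)+e+\delta_*. \tag{3}$$
The grid functions are independent modulo $\mathrm{Aff}$, so $\delta_*\ge b$ and hence $e\le r$. Each row $\alpha$ therefore has a tight step among its $r+1$ steps.

At such a step, Lemma 3 gives a function with positive part $g_\alpha$. At the points $(t,s)=(3j,\pm2)$ with $j\in J_\alpha$, this function equals $g_\alpha$ whatever the values of the remaining inputs. Later removals thus preserve these values. Call its image in the final span $\tilde g_\alpha(t,s)$.

Define a linear map $D$ from the final span to $\mathbb R^m$ by
$$(Dw)_j=w(3j,2)-w(3j,-2)-w(0,2)+w(0,-2).$$
It kills affine functions and grid functions, and $(D\tilde g_\alpha)_j=A_{\alpha j}$ at every prescribed entry. So the matrix $\tilde A$ with rows $D\tilde g_\alpha$ agrees with $A$, and
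$$\delta_*\ge b+\operatorname{rank}\tilde A\ge b+r.$$
Together with (3), this forces $\delta_0=N_0$, $e=0$ and $\operatorname{rank}\tilde A=r$. In particular, the network has exactly $N_0$ neurons and is independent.

It remains to show that $\tilde A$ has entries in $R$. Every step is tight, so it lowers $\delta$ by $2$ and deletes at least two neurons. Since $\delta$ never exceeds the number of neurons, the network stays independent throughout. By Lemmas 3 and 1, each $\tilde g_\alpha$ is computed over $R$. A network over $R$ takes values in $R$ at integer points, so $\tilde A$ is an $R$-completion. ∎

**Theorem 1.** *Given a system of integer polynomial equations, one can construct in polynomial time an integer $N$ and a function $f:\mathbb R^d\to\mathbb R$, presented as a network over $\mathbb Z$, with the following property. For every subring $R\subseteq\mathbb R$ we have $\operatorname{size}_R(f)\ge N$, and the following are equivalent:*

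1. *the system has a solution in $R$;*
2. *$f$ is computed by a ReLU network over $R$ with $N$ neurons;*
3. *$f$ is computed by a KAN over $R$ with $N$ breakpoints.*

*Proof.* Lemmas 4 and 5 give $F$ and $N_0$. Apply Lemma 2 with parameter $N_0$, and put $N=Q(N_0+1)+N_0$, where $Q$ is the number of coordinates of $F$. The case $M=N_0-1$ gives the lower bound. The case $M=N_0$ gives the equivalence of the first two statements, and Proposition 1 gives the third. The defining formulas are a network over $\mathbb Z$ of polynomial size. ∎

The hardness does not come from a succinct description of $f$. The function is a sum of terms that each depend on at most four inputs, and the linear pieces of each term can be listed in polynomial time.

### 4.4 Consequences

**Corollary 1.** *The following hold for neurons of ReLU networks and for breakpoints of KANs, with $f$ given as a network over $\mathbb Z$.*

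1. *The function $\operatorname{size}_R$ is uncomputable for $R=\mathbb Z$ and for $R=\mathbb Z[1/q]$, which includes finite binary and finite decimal weights. For $R=\mathbb Z$, there are fixed $d$ and $N$ for which it is undecidable whether $f:\mathbb R^d\to\mathbb R$ has size at most $N$.*
2. *For every subring $R\subseteq\mathbb Q$, the function $\operatorname{size}_R$ is computable if and only if Hilbert's tenth problem over $R$ is decidable.*
3. *Deciding whether $\operatorname{size}_{\mathbb R}(f)\le N$ is $\exists\mathbb R$-hard.*
4. *For every $k$ there is an $f$ such that the weights of every smallest real network for $f$ generate a field containing $2^{1/k}$.*
5. *There is no computable function $B$ such that every $f$ has a smallest integer network with weights at most $B(f)$ in absolute value.*

*Proof.* Statements 1 and 3 follow from Theorem 1 and the facts in Section 3. For fixed $d$ and $N$, use the polynomial $P(k,\xi)$: the value of $k$ changes one prescribed entry of $A$, but not its dimensions.

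Theorem 1 also gives "only if" in statement 2. For the converse, quantifier elimination describes the weights of the $N$-neuron networks computing $f$ by a finite union of systems of integer polynomial equations and strict inequalities. By the four-square theorem, an element $a$ of $R\subseteq\mathbb Q$ is positive exactly when
$$a\,(1+p_1^2+\dots+p_4^2)=1+q_1^2+\dots+q_4^2$$
is solvable in $R$. So the question reduces to finitely many systems of equations.

For statement 4, use the equation $\xi^k=2$ and let $R$ be the field generated by the weights. For statement 5, equality of two given networks is decidable, so such a bound would let us compute $\operatorname{size}_{\mathbb Z}$ by exhaustive search. ∎

## 5 KANS OF A FIXED SHAPE

A ReLU network of fixed architecture has finitely many parameters, so quantifier elimination decides whether it can represent a given function with real weights. A KAN of fixed shape has no such bound. We consider the shape $[6,2,1]$, that is, the functions
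$$\Phi_1\Big(\sum_{p=1}^6\phi_p^1(x_p)\Big)+\Phi_2\Big(\sum_{p=1}^6\phi_p^2(x_p)\Big). \tag{4}$$
We first encode integer equations by paths in the plane, and then encode paths by (4).

### 5.1 Equations for Paths

In a *path system*, the unknowns are piecewise linear paths $\gamma_1,\dots,\gamma_k:[0,1]\to\mathbb R^2$ and a piecewise linear function $\Theta:\mathbb R\to\mathbb R$, whose graph we call $\Gamma$. Each constraint concerns a sum of at most three terms $\pm\gamma_i(at+b)$, with $a,b$ rational. It requires one of the following for all $t\in[0,1]$.

- **Type I:** the sum equals a given rational affine path $(c(t),c'(t))$.
- **Type II:** the sum lies on $\Gamma$.

**Lemma 6.** *From a system (1) one can construct a path system that is solvable if and only if (1) has an integer solution. If it is solvable, it has a solution with $\Theta(v)=\operatorname{ReLU}(-v)$ for $v\ge-1$.*

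*Proof.* We represent an unknown point by the initial point of a new path. Type I constraints then express constant points and sums of points. Let $e=(1,0)$ and $e'=(2,1)$. We build three gadgets.

*Segments.* For a point $v$, take a new path $\lambda_v$ with
$$\lambda_v(t)-\lambda_v(t/2)-\lambda_v(t/2)=0,\qquad\lambda_v(1)=v.$$
Then $\lambda_v(0)=0$ and $\lambda_v(t)=2^j\lambda_v(t/2^j)$ for all $j$. The path is linear near $0$, so $\lambda_v(t)=tv$.

*Parallel vectors.* For points $v,w$, take a new point $P$ and require $P\pm\lambda_v(t)\in\Gamma$ and $P\pm\lambda_w(t)\in\Gamma$. We denote these constraints by $v\parallel w$. Two segments with a common midpoint that lie in the graph of a function are collinear, so $v$ and $w$ must be linearly dependent. Conversely, if $v$ and $w$ lie on a non-vertical line through $0$, the constraints only ask that $\Gamma$ contain one non-vertical segment centered at $P$.

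*Integers.* For a point $v=(a,0)$, take a new point $P$ and a new path $\gamma$ from $0$ to $v$. Require that $\Gamma$ contain
$$P+\gamma(t),\qquad P+\gamma(t)+e,\qquad P+(t/2,\,t),\qquad P+(1-t/2,\,t).$$
Let $\theta$ be the function with graph $\Gamma-P$. The first two conditions give $\theta(a)=0$, and $\theta(x+1)=\theta(x)$ for all $x$ between $0$ and $a$. Hence $\theta(a-\lfloor a\rfloor)=0$. The last two conditions make $\theta$ a tent on $[0,1]$, positive in the interior. So $a$ is an integer. Conversely, for an integer $a$, a finite row of tents satisfies all four conditions.

We now do arithmetic in the manner of von Staudt. For each variable $\xi_a$, take points $X_a,Y_a$ with
$$X_a\parallel e,\qquad Y_a\parallel e',\qquad X_a+Y_a\parallel e+e',$$
and apply the integer gadget to $X_a$. Together these say that $X_a=\xi_ae$ and $Y_a=\xi_ae'$ for an integer $\xi_a$. The three kinds of equation in (1) become
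$$X_a=ke,\qquad X_a+X_b=X_c,\qquad e+Y_a\parallel X_b+Y_c.$$
In the basis $e,e'$, the last pair of vectors has determinant $\xi_c-\xi_a\xi_b$. So a solution of the path system gives an integer solution of (1).

Conversely, take an integer solution. None of the directions $e$, $e'$, $e+e'$ and $e+\xi_ae'=(1+2\xi_a,\xi_a)$ is vertical. Each gadget that involves $\Gamma$ therefore asks it to contain a compact piecewise linear graph, translated by that gadget's own point $P$. Choose these points so that the graphs lie over disjoint intervals to the left of $-1$. Then extend them to a function $\Theta$ of the required form. ∎

### 5.2 From Paths to a KAN

**Theorem 2.** *The following problem is undecidable. Given a finite union $K\subseteq\mathbb R^6$ of rational polyhedra and a rational piecewise linear function $f:K\to\mathbb R$, decide whether $f$ is the restriction of a KAN of shape $[6,2,1]$ with real parameters. Moreover, no computable function of $f$ bounds the number of breakpoints needed when such a KAN exists.*

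*Proof.* Take the path system of Lemma 6, and name the inputs $(x_1,x_2,x_3,u,u',y)$. Represent a term $\pm\gamma_i(s)$ by the number $\pm(2i+s)$, and an absent term by $0$. Each constraint then gives an affine path $x(t)$ in $\mathbb R^3$. Add three auxiliary type I constraints with right-hand side $0$, whose paths run through the segments
$$(s,-s,0),\qquad(s,0,-s),\qquad(0,s,-s),\qquad|s|\le2k+1. \tag{5}$$

For each constraint, each $t\in[0,1]$ and each $y\in\mathbb R$, prescribe at $x=x(t)$:

- for type I, $\ f=y+\operatorname{ReLU}\big(-u-u'-c(t)\big)-c'(t)$ wherever $u+u'+c(t)\ge-1$;
- for type II, $\ f=y$ wherever $u+u'=0$.

Let $K$ be the union of these sets. We claim that some KAN (4) meets all the prescriptions if and only if the path system is solvable.

*From paths to a KAN.* Take a solution with $\Theta(v)=\operatorname{ReLU}(-v)$ for $v\ge-1$. Let $(A,B):\mathbb R\to\mathbb R^2$ be an odd piecewise linear map that sends $2i+s$ to $\gamma_i(s)$ for $s\in[0,1]$. Then
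$$\Theta\Big(u+u'+\sum_{p=1}^3A(x_p)\Big)+\Big(y-\sum_{p=1}^3B(x_p)\Big)$$
has the form (4) and meets every prescription.

*From a KAN to paths.* Suppose (4) meets the prescriptions. For large $y$, both hidden nodes are affine in $y$, and at least one of them has nonzero slope. Such a node eventually lies in an end segment of its outer function, where that function is affine. Comparing constant terms in $y$ gives
$$f-y=\Phi(h)+\psi\quad\text{on }K,$$
where $\Phi$ is piecewise linear and $h,\psi$ are additive in $(x,u,u')$.

Next put $u=w+z$ and $u'=-z$. The set $K$ and the function $f$ do not depend on $z$. For large $z$,
$$h=h_0(x)+\alpha w+\beta z,\qquad\psi=\psi_0(x)+\alpha'w+\beta'z,$$
with $h_0,\psi_0$ additive. If $\beta\ne0$, then $h$ eventually lies in an end segment of $\Phi$, which makes $f$ affine in $w$. This contradicts the kink prescribed by the type I constraints. So $\beta=0$, and then $\beta'=0$. The same kink shows that $\alpha\ne0$.

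Rescale the argument of $\Phi$ so that $\alpha=1$. Absorb $\alpha'w$ by adding a linear function to $\Phi$ and adjusting $\psi_0$. We obtain
$$f-y=\Phi\big(w+h_0(x)\big)-b_0(x)\quad\text{on }K,$$
with $h_0$ and $b_0$ additive.

At a point $x=x(t)$ of a type I constraint, this reads
$$\Phi\big(v+h_0(x)-c(t)\big)=\operatorname{ReLU}(-v)+b_0(x)-c'(t)\qquad\text{for all }v\ge-1.$$
So $h_0(x)-c(t)$ is the largest breakpoint of $\Phi$, and $b_0(x)-c'(t)$ is the limit of $\Phi$ at $+\infty$. Neither number depends on $t$ or on the constraint. By translating the graph of $\Phi$ and adding constants to $h_0$ and $b_0$, we make both numbers zero.

The map $H=(h_0,b_0)$ now equals $(c,c')$ along each type I constraint. Along each type II constraint it lies on the graph of $\Phi$.

Write $H(x)=\sum_pH_p(x_p)$. Since $H(0)=0$, we may assume that each $H_p(0)=0$. The constraints (5) give
$$H_1(s)=-H_2(-s),\qquad H_1(s)=-H_3(-s),\qquad H_2(s)=-H_3(-s)$$
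for $|s|\le2k+1$. So on this interval the three functions coincide and are odd. Hence $\gamma_i(s)=H_1(2i+s)$ and $\Theta=\Phi$ solve the path system, which proves the claim.

*Undecidability.* We can decide whether two prescriptions conflict at a common point. If they do, the claim shows that (1) has no integer solution. If they do not, they define a piecewise linear function $f$ on $K$, and $f$ has the form (4) exactly when (1) has an integer solution. An algorithm for our problem would therefore solve Hilbert's tenth problem.

Finally, for a given number of breakpoints the problem is decidable by quantifier elimination. So that number has no computable bound. ∎

## 6 CONCLUSION

Translating between piecewise linear KANs and ReLU networks is easy, but making the result as small as possible is as hard as solving polynomial equations. For weights with finitely many binary digits, no compression procedure can be guaranteed both to preserve the function and to reach the minimum number of neurons or breakpoints. For KANs there is a second obstacle: when grid refinement has not yet produced an exact fit, no algorithm can tell in general whether a finer grid will.

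### 6.1 Limitations and Future Work

Theorem 1 counts nonlinearities and treats linear connections as free. Schoots et al. (2025) phrase their question in terms of all parameters. We do not settle that variant, or the variant in which a strictly layered ReLU network pays for neurons that only copy a value. The undecidability statements also need weights of unbounded precision or magnitude, since a fixed floating point format allows exhaustive search.

In Theorem 2 the function is given on an unbounded polyhedral subset of $\mathbb R^6$. We do not know whether the theorem holds for functions given on a cube, or for arbitrary continuous activation functions.

Our results concern exact minimization in the worst case. They do not determine the size needed for particular families, such as the maximum of $n$ numbers at a fixed depth.

### References

Abrahamsen, M., Kleist, L., and Miltzow, T. (2021). Training neural networks is ∃R-complete. *NeurIPS*.

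Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

Averkov, G., Hojny, C., and Merkert, M. (2025). On the expressiveness of rational ReLU neural networks with bounded depth. *ICLR*.

Bertschinger, D., Hertrich, C., Jungeblut, P., Miltzow, T., and Weber, S. (2023). Training fully connected neural networks is ∃R-complete. *NeurIPS*.

Brunck, F., Hertrich, C., Rueß, K., Stade, J., and Yehudayoff, A. (2026). Two ReLU layers is all you need. arXiv:2610.28587.

Buss, J. F., Frandsen, G. S., and Shallit, J. O. (1999). The computational complexity of some problems of linear algebra. *Journal of Computer and System Sciences*, 58.

Chen, K.-L., Garudadri, H., and Rao, B. D. (2022). Improved bounds on neural complexity for representing piecewise linear functions. *NeurIPS*.

Haase, C., Hertrich, C., and Loho, G. (2023). Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. *ICLR*.

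Håstad, J. (1990). Tensor rank is NP-complete. *Journal of Algorithms*, 11.

Hertrich, C. and Sering, L. (2023). ReLU neural networks of polynomial size for exact maximum flow computation. *IPCO*.

Lee, S. (2026). NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313.

Liu, Z., et al. (2024). KAN: Kolmogorov-Arnold networks. arXiv:2404.19756.

Matiyasevich, Y. (1970). Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR*, 191.

Myrisiotis, D. (2026). The complexity of ReLU network synthesis from a parameter multiset. arXiv:2611.04074.

Poonen, B. (2003). Hilbert's tenth problem and Mazur's conjecture for large subrings of Q. *Journal of the American Mathematical Society*, 16.

Robinson, J. (1949). Definability and decision problems in arithmetic. *Journal of Symbolic Logic*, 14.

Safran, I. (2026). A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417.

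Schoots, N., Villani, M. J., and uit de Bos, N. (2025). Relating piecewise linear Kolmogorov Arnold networks to ReLU networks. *AISTATS*. arXiv:2503.01702.

Shitov, Y. (2016). How hard is the tensor rank? arXiv:1611.01559.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Zimmermann, J. P. (2026). Two hidden layers suffice: the caterpillar net. arXiv:2610.26795.
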